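# Density estimation at the cusps of an unknown support

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent points of $\mathbb R^D$, $D\ge2$, whose density $f$ is $\beta$-Hölder, $\beta\le1$, and bounded below on an unknown support $S$. For Lipschitz densities, Aaron and Garrido obtained the minimax rate at every point of $S$ under assumptions that exclude cusps. We remove all interior conditions on $S$ and find when not knowing $S$ has a cost. Suppose that $|S\cap B(x,r)|\gtrsim r^{D+\nu}$. If $S$ lies locally between two Lipschitz graphs, we determine the minimax rate at $x$ for every $\nu$. It has three regimes, and equals the known-support rate if and only if $\nu\le2\beta/(D-1)$. Under the outside rolling ball condition alone, the corresponding threshold is $1+4\beta/(D-1)$. The estimators adapt to $\nu$ without logarithmic loss.

## 1 Introduction

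A kernel density estimator is biased near the boundary of the support, because part of its window receives no observations. Most corrections use the shape of the support. The purpose of this paper is to determine what can be done without this information at points where the support is very thin.

Consider first **the case of a known support**. Bertin, Klutchnikoff and Ouimet [6] introduced local polynomial estimators for domains with cusps, and Bertin and Klutchnikoff [5] recently developed the minimax theory. If $|S\cap B(x,r)|\asymp r^{D+\nu}$ and $\beta\le1$, the rate for estimating $f(x)$ is $n^{-\beta/(2\beta+D+\nu)}$ ([5], Theorem 4.3). Their estimators require integrals over $S$.

For **an unknown support**, the corrections of [4] and [10] assume a smooth boundary. The closest work to ours is that of Aaron and Garrido [1]. Their Theorem 1 treats a Lipschitz density, bounded below on a support that either is convex and ball-standard, or satisfies the inside and outside rolling ball condition. It shows that the Local Convex Hull estimator has the minimax rate $n^{-1/(D+2)}$ at every $x\in S$. Both assumptions put a ball of radius proportional to $r$ in $S\cap B(x,r)$, and so force $\nu=0$. At the tip of a sector $\{0\le u\le1,\ 0\le z\le u^q\}$, $q>1$, their estimator vanishes for all small $r$.

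We keep their principle of counting observations in a set built from the data. One subsample gives a set $H\subset B(x,r)$. An independent subsample $\mathbb Y$, of expected size $m$, then gives the estimate
$$\frac{\#(\mathbb Y\cap H)}{m|H|}.\tag{1}$$
The set $H$ must be large, yet almost contained in $S$. We prove the following.

1. The rate of [1] needs no interior condition. It is a special case of a bound that involves $S$ only through an exterior condition and the volumes $|S\cap B(x,r)|$ (Theorem 1).
2. For supports between two Lipschitz graphs, this bound is minimax for every $\nu$ (Theorem 2). Beyond a threshold, the rate is polynomially slower than with a known support. It is then governed by triples of nearby observations and, beyond a second threshold, by pairs.
3. Under the outside rolling ball condition, the known-support rate persists up to a larger threshold, which we also determine exactly (Theorem 3).

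**Remarks:**

1. Counting points inside a hull comes from [3] and [1], and sample splitting is used for volume estimation in [2]. Our sets $H$ are variants of the local convex hull, of the monotone and cone hulls of [11, 7], and of the estimator of [8].
2. The lower bounds use moment matching for Poisson mixtures, as in [13]. Random supports with nearly the same mean density appear in [9]. Rates governed by close pairs are known in variance estimation [12].

Section 2 presents the models, the estimator and the results. Section 3 contains the proofs, with three geometric facts deferred to Appendix A.

## 2 Supports without interior condition

### 2.1 Geometric assumptions and statistical model

Fix $x\in\mathbb R^D$. Balls are closed, $|\cdot|$ is the volume, and $\omega_D=|B(0,1)|$.

**Definition 1** (Two-graph condition). *There are a unit vector $e$ and $M$-Lipschitz functions $g_-,g_+:e^\perp\to\mathbb R$ such that, within $B(x,r_0)$, the set $S$ coincides with*
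$$\{x+u+ze:\ u\in e^\perp,\ g_-(u)\le z\le g_+(u)\}.$$

The graphs may touch or cross, and $e$ is unknown. The condition covers all Lipschitz domains, including their re-entrant corners, and all the sectors above.

**Definition 2** (Outside rolling ball condition). *For every $y\in\partial S\cap B(x,r_0)$ there is a unit vector $\xi$ such that*
$$\langle p-y,\xi\rangle\le\frac{\|p-y\|^2}{2r_0}\quad\text{for all }p\in S.\tag{2}$$

Inequality (2) says that the open ball of centre $y+r_0\xi$ and radius $r_0$ misses $S$.

**Definition 3.** *Fix $\beta\in(0,1]$, positive $K,M,r_0$, and $0<f_{\min}<f_{\max}$. A density $f$ with compact support $S\ni x$ belongs to $\mathcal M_G$ (resp. $\mathcal M_B$) if:*

1. *$S$ satisfies Definition 1 (resp. Definition 2);*
2. *$f_{\min}\le f\le f_{\max}$ on $S$, and $|f(y)-f(y')|\le K\|y-y'\|^\beta$ for $y,y'\in S$.*

*It belongs to $\mathcal M_G(\nu,\delta)$ (resp. $\mathcal M_B(\nu,\delta)$) if, moreover, $|S\cap B(x,r)|\ge\delta r^{D+\nu}$ for all $r\le r_0$.*

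Both kinds of support in Theorem 1 of [1] satisfy (2) and are ball-standard. That model is therefore contained, at every point of $S$, in a model $\mathcal M_B(0,\delta)$ with $\beta=1$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $D$ and the fixed parameters of Definition 3. They may also depend on $\nu,\delta$ in statements involving them. The minimax risk is
$$R_n(\mathcal M)=\inf_{\tilde f}\sup_{f\in\mathcal M}\mathbb E(\tilde f-f(x))^2 .$$

### 2.2 The estimator

Let $m=n/6$ and draw three independent Poisson$(m)$ integers. If their sum exceeds $n$, return $0$. Otherwise, take disjoint subsamples $\mathbb Y_0,\mathbb Y_1,\mathbb Y_2$ of these sizes. Averaging over this randomization can only decrease the risk.

To a radius $r\le1$ and a volume $v>0$, associate the accuracy $\varepsilon=r^\beta$, the thickness $w=v/r^{D-1}$, and an effective number of observations $I(r,v)$:
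$$\begin{aligned}
\mathcal M_G:&\quad \lambda=nw^D,& I(r,v)&=nv\,\min\{1,\max(\lambda^2,\lambda\varepsilon^D)\},\\
\mathcal M_B:&\quad \lambda=nw^{(D+1)/2},& I(r,v)&=nv\,\min(1,\lambda)^{D+1}.
\end{aligned}$$
The function $I(r,\cdot)$ increases continuously from $0$ to $\infty$. Let $v_n(r)$ be the solution of $I(r,v)=\varepsilon^{-2}$. Note that
$$nv_n(r)\ge r^{-2\beta}.\tag{3}$$

Take $v=v_n(r)$ and $Y=\mathbb Y_1\cap B(x,r)$. Write $\mathcal Q_\ell$ for the grid of closed cubes of side $\ell$, and $A_{-h}=\{y:B(y,h)\subset A\}$. The small constants $c_0,c_1,c_2,r_1$ below are fixed in the proofs. We define a family $\mathcal H_r$ of subsets of $B(x,r)$.

**(a) Model $\mathcal M_G$, $\lambda\ge\varepsilon^D$.** Let $\alpha=\frac12\arctan(1/M)$, and let $\Gamma_{e'}$ be the cone of axis $e'$ and half-angle $\alpha$. The family consists of the sets
$$(Y+\Gamma_{e'})\cap(Y-\Gamma_{e'})\cap B(x,r),$$
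where $e'$ ranges over a fixed finite $\alpha$-net of the unit sphere for the angular distance.

**(b) Model $\mathcal M_G$, $\lambda<\varepsilon^D$.** Let $t=c_1w\varepsilon$. The only member is the union of the cubes of $\mathcal Q_t$ that meet $Y$, intersected with $B(x,r)$.

**(c) Model $\mathcal M_B$.** Let $\ell=\min(r,c_2\sqrt w)$ and $h=D\ell^2/r_0$. The only member is
$$\bigcup_{Q\in\mathcal Q_\ell}\big(\operatorname{conv}(Y\cap Q)\big)_{-h}.$$

If $H$ leaves the support, the mean of (1) can only be lowered. We therefore set
$$\hat f_r=\min\Big\{f_{\max},\ \max_{H\in\mathcal H_r,\ n|H|\ge c_0\varepsilon^{-2}}\frac{\#(\mathbb Y_2\cap H)}{m|H|}\Big\},$$
with $\max\emptyset=0$. Finally, let $\hat r$ be the smallest $r\in\mathcal R=\{2^{-j}r_1:j\ge0\}$ such that
$$\#(\mathbb Y_0\cap B(x,r))\ge2f_{\max}\,m\,v_n(r).\tag{4}$$
By (3), only finitely many radii satisfy (4). If none does, take $\hat r=r_1$. The estimator is $\hat f(x)=\hat f_{\hat r}$. It uses the fixed parameters of Definition 3, but not $S$, $e$, $\nu$ or $\delta$.

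**Theorem 1.** *Let $f$ belong to $\mathcal M_G$ or $\mathcal M_B$, and let $\hat f$ be the corresponding estimator. For every $n$ and every $r\in\mathcal R$ such that $|S\cap B(x,r)|\ge4(f_{\max}/f_{\min})\,v_n(r)$,*
$$\mathbb E(\hat f(x)-f(x))^2\le Cr^{2\beta}.$$

For fixed $r$ we have $v_n(r)\to0$, so the estimator is consistent however sharp the cusp. At the tip of $\{0<u\le1,\ 0\le z\le e^{-1/u}\}$, one may take $r$ of order $1/\ln n$. This gives the rate $(\ln n)^{-\beta}$, obtained in [5] for the known domain.

### 2.3 Main theoretical results for model $\mathcal M_G$

**Theorem 2.** *Let $\nu\ge0$ and*
$$\kappa=\begin{cases}
2\beta+D+\nu,& \nu\le\dfrac{2\beta}{D-1},\\[2mm]
\dfrac{2\beta+3D+(2D+1)\nu}{3},& \dfrac{2\beta}{D-1}\le\nu\le\dfrac{(3D+2)\beta}{D-1},\\[2mm]
\dfrac{(D+2)\beta+2D+(D+1)\nu}{2},& \nu\ge\dfrac{(3D+2)\beta}{D-1}.
\end{cases}$$

1. *For every $\delta>0$, $\mathbb E(\hat f(x)-f(x))^2\le Cn^{-2\beta/\kappa}$ uniformly over $\mathcal M_G(\nu,\delta)$.*
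2. *There is $\delta_0>0$ such that $R_n(\mathcal M_G(\nu,\delta))\ge cn^{-2\beta/\kappa}$ for $\delta\le\delta_0$ and $n$ large.*

For example, take $D=2$, $\beta=1$ and $\nu=q-1$, the volume exponent of a sector of order $q$. With a known support, the rate is $n^{-1/(q+3)}$. With an unknown support, the minimax rate over the model is
$$n^{-1/(q+3)}\quad(q\le3),\qquad n^{-3/(5q+3)}\quad(3\le q\le9),\qquad n^{-2/(3q+5)}\quad(q\ge9).$$

In the first regime, the support is thicker than the spacing between observations. In the second, an occasional pair of observations identifies a small region inside $S$, and a third observation is counted there. In the last, such triples are too rare, and it is better to count very close pairs and accept some bias.

### 2.4 Main theoretical results for model $\mathcal M_B$

**Theorem 3.** *Let $a=2\beta+D+\nu$ and $\Delta=(D-1)(\nu-1)/2-2\beta$. The upper bounds below are attained by $\hat f$ for every $\delta>0$. The lower bounds hold for $\delta$ small and $n$ large.*

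1. *If $\nu\le1+4\beta/(D-1)$, then $R_n(\mathcal M_B(\nu,\delta))\le Cn^{-2\beta/a}$. For $\nu=0$ or $\nu\ge1$, this order cannot be improved even when $S$ is known.*
2. *If $\nu>1+4\beta/(D-1)$, then $\Delta>0$ and*
$$cn^{-2\beta/(a+\Delta/2)}\le R_n(\mathcal M_B(\nu,\delta))\le Cn^{-2\beta/(a+(D+1)\Delta/(D+2))}.$$
*In particular, no estimator attains the known-support rate.*

The case $\beta=1$, $\nu=0$ contains the pointwise rate of [1]. For Lipschitz densities in the plane, the threshold corresponds to cusps of order six.

The threshold is exact, but we do not determine the exponent beyond it in model $\mathcal M_B$. We also do not treat $\beta>1$ or the maximal error over the observations.

## 3 Proofs

### 3.1 Notations

Extend the sample to an infinite i.i.d. sequence. Then $\mathbb Y_0,\mathbb Y_1,\mathbb Y_2$ become independent Poisson processes of intensity $mf$. This changes the estimator on an event of probability at most $2/n$. Under the hypothesis of Theorem 1 we have $v_n(r)\lesssim1$, so (3) gives $1/n\lesssim r^{2\beta}$. We may therefore work with the Poisson processes.

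Write $W=S\cap B(x,r)$ and take $r_1\le\min(1,r_0/4)$. By Proposition 1, in both models,
$$\#\{Q\in\mathcal Q_\ell:Q\cap\partial W\ne\emptyset\}\le C_1(r/\ell)^{D-1}\qquad(\ell\le r\le r_1).\tag{5}$$
In particular $|\partial W|=0$. Fix $c_1=\min\{1,1/\omega_D,1/(2C_1)\}$.

### 3.2 Bounds at a fixed radius

**Lemma 1.** *Let $\sigma>0$, and let $A_j\subset W$ be finitely many sets with null overlaps such that $\sum_j|A_j|\gtrsim v$ and $n|A_j|\gtrsim\min(1,\sigma)$. Suppose that each $A_j$ contains $k\le D+1$ disjoint sets of volume $\gtrsim|A_j|$. Call $A_j$ filled if $Y$ meets all $k$ of them. Let $Z$ be the total volume of the filled sets, and $V=v\min(1,\sigma)^k$. Then*
$$\mathbb P(Z<cV)\le C/(nV).$$

*Proof.* The sets are filled independently, with probabilities $p_j$ satisfying
$$p_j\gtrsim\min(1,\sigma)^k,\qquad 1-p_j\le ke^{-cn|A_j|}\lesssim\frac1{n|A_j|}.$$
Hence $\mathbb EZ\gtrsim V$ and $\operatorname{Var}Z=\sum_j|A_j|^2p_j(1-p_j)\lesssim\mathbb EZ/n$. Chebyshev's inequality concludes. $\square$

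**Lemma 2.** *If $r\le r_1$ and $|W|\ge v=v_n(r)$, then one member $H^*$ of $\mathcal H_r$ satisfies*
$$\mathbb P(n|H^*|<c_0\varepsilon^{-2})\lesssim\varepsilon^2,\qquad \mathbb E\big(n|H^*\setminus S|\big)^2\lesssim\varepsilon^{-2}.$$

*Proof.* Since $v\le\omega_Dr^D$, we have $c_1w\le r$. By (5), for every $\ell\le c_1w$, the cubes of $\mathcal Q_\ell$ contained in $W$ have total volume at least $v/2$. In each case we apply Lemma 1 with $nV=I(r,v)=\varepsilon^{-2}$ and show that $|H^*|\gtrsim Z$. This gives the first inequality when $c_0$ is small.

*Case (a).* Let $H^*$ correspond to a direction $e'$ within angle $\alpha$ of $e$. Then $\Gamma_{e'}\subset\{u+ze:z\ge M\|u\|\}$. Points of $Y+\Gamma_{e'}$ thus lie above the graph of $g_-$, and points of $Y-\Gamma_{e'}$ lie below that of $g_+$. Hence $H^*\subset S$.

Take for $A_j$ the cubes of side $\ell=c_1w$ contained in $W$, with centres $y_j$. Let $\rho=\ell\sin(\alpha)/8$. The two balls $B(y_j\pm\ell e'/4,\rho)$ lie in $A_j$. If $Y$ meets both, then $B(y_j,\rho)\subset H^*$. Lemma 1 applies with $k=2$ and $\sigma=\lambda$.

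*Case (b).* Take for $A_j$ the cubes of $\mathcal Q_t$ contained in $W$, with $k=1$ and $\sigma=\lambda\varepsilon^D\le1$. Every filled cube lies in $H^*$.

Let $N$ count the cubes meeting both $Y$ and $\partial W$, so that $|H^*\setminus S|\le t^DN$. By (5),
$$nt^D\,\mathbb EN\lesssim nt^D\,(r/t)^{D-1}\,nt^D\lesssim\varepsilon\,nv\,\lambda\varepsilon^D=\varepsilon^{-1}.$$
Since $N$ is a sum of independent indicators, $\mathbb EN^2\le(\mathbb EN)^2+\mathbb EN$. Together with $nt^D\le1$, this gives the second inequality.

*Case (c).* Almost surely $Y\subset\mathring S$, so $H^*\subset S$ by Proposition 2.

Call $Q\in\mathcal Q_\ell$ heavy if $|W\cap Q|\ge c_1w\ell^{D-1}$. Once $c_2$ is fixed, we choose $r_1$ small enough to ensure $\ell\ge c_1w$, which is possible because $w\le\omega_Dr_1$. Cubes contained in $W$ are then heavy. By (5), the cubes that are not heavy carry at most $v/2$ of the volume of $W$.

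A convex set $A\subset Q$ has surface area at most $2D\ell^{D-1}$, so
$$|A\setminus A_{-h}|\le2Dh\ell^{D-1}\le(2D^2c_2^2/r_0)\,w\ell^{D-1}.\tag{6}$$
For heavy $Q$, this is an arbitrarily small fraction of $|W\cap Q|$ when $c_2$ is small. Thus the convex set $A_Q=(\operatorname{conv}(\mathring W\cap Q))_{-h}$ has volume at least $|W\cap Q|/2$. It lies in $W\cap Q$ by Proposition 2. Moreover, $n|A_Q|\gtrsim\min(nv,\lambda)\ge\min(1,\lambda)$.

By John's theorem, $A_Q$ contains a simplex of volume $\gtrsim|A_Q|$. Consider the $D+1$ homothetic copies of this simplex at its vertices, with a small ratio depending only on $D$. By continuity and affine invariance, any choice of one point in each copy spans a simplex of at least half the original volume. If $Y$ meets all the copies, (6) gives $|H^*\cap Q|\gtrsim|A_Q|$, provided $c_2$ is small. Lemma 1 applies with $k=D+1$ and $\sigma=\lambda$. $\square$

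**Lemma 3.** *Under the hypotheses of Lemma 2, $\mathbb E(\hat f_r-f(x))^2\lesssim r^{2\beta}$.*

*Proof.* Condition on $\mathbb Y_1$. For every $H\in\mathcal H_r$ with $n|H|\ge c_0\varepsilon^{-2}$, the ratio $\#(\mathbb Y_2\cap H)/(m|H|)$ has variance at most $f_{\max}/(m|H|)\lesssim\varepsilon^2$, and mean at most $f(x)+K\varepsilon$. If $H^*$ is among these sets, its ratio has mean at least
$$f(x)-K\varepsilon-f_{\max}c_0^{-1}\varepsilon^2\,n|H^*\setminus S|.$$
The family has bounded cardinality, and truncation at $f_{\max}$ does not increase the error. The conditional risk is then $\lesssim\varepsilon^2+\varepsilon^4(n|H^*\setminus S|)^2$. If $H^*$ is not among these sets, the conditional risk is at most $f_{\max}^2$. Take expectations and use Lemma 2. $\square$

### 3.3 Proofs of the upper bounds

*Proof of Theorem 1.* At the radius $r$, the count in (4) is Poisson with mean at least twice the threshold. By Chebyshev's inequality and (3), $\mathbb P(\text{(4) fails at }r)\lesssim r^{2\beta}$.

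If $s\in\mathcal R$ and $|S\cap B(x,s)|<v_n(s)$, the mean at radius $s$ is at most half the threshold. Hence (4) holds at $s$ with probability $\lesssim s^{2\beta}$. These probabilities sum to $O(r^{2\beta})$ over $s\le r$.

So, outside an event of probability $O(r^{2\beta})$, we have $\hat r\le r$ and $|S\cap B(x,\hat r)|\ge v_n(\hat r)$. Since $\hat r$ is independent of $(\mathbb Y_1,\mathbb Y_2)$ and the error is bounded, Lemma 3 concludes. $\square$

From now on, let $a=2\beta+D+\nu$, and let
$$b=D(1+\nu)\ \text{ in }\mathcal M_G,\qquad b=\tfrac12(D+1)(1+\nu)\ \text{ in }\mathcal M_B.$$
Then $\Delta=b-a$ in Theorem 3, and the exponent of Theorem 2 is
$$\kappa=\max\Big\{a,\ \min\Big(\frac{a+2b}3,\frac{a+b+\beta D}2\Big)\Big\}.\tag{7}$$

*Proof of the upper bounds in Theorems 2 and 3.* Put $v=\delta r^{D+\nu}f_{\min}/(4f_{\max})$, so that $\lambda\asymp nr^b$. Theorem 1 applies as soon as $r^{2\beta}I(r,v)\ge1$. In the two models, $r^{2\beta}I(r,v)$ is respectively of order
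$$\min\{nr^a,\max(n^3r^{a+2b},n^2r^{a+b+\beta D})\}\quad\text{and}\quad\min\{nr^a,n^{D+2}r^{a+(D+1)b}\}.$$
In the first model, take $r\in\mathcal R$ within a factor two of $Cn^{-1/\kappa}$, with $C$ large. In the second, replace $\kappa$ by $\max\{a,(a+(D+1)b)/(D+2)\}$. Such a radius exists for $n$ large. For the other $n$, the error is bounded by $f_{\max}$. $\square$

### 3.4 Two pairs of Poisson mixtures

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $\mathrm{Hel}$ bounds the total variation distance.

Let $U$ have volume one, and let $0<\lambda\le1$ and $1\le\theta\le1+\tau$, with $0<\tau\le(2^{D+1}D)^{-1}$. We construct random sets $E_0,E_1\subset U$ and put $\psi_0=\mathbb I_{E_0}$ and $\psi_1=\theta\,\mathbb I_{E_1}$. Let $P_i$ be the law of the point process which, given $E_i$, is Poisson with intensity $\lambda\psi_i$.

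**First construction.** Take $E_0=U$ with probability $1/4$, and $E_1=U$ with probability $1/(4\theta)$. Otherwise the sets are empty.

**Second construction.** Let $U=[0,1]^D$ and $J=\lfloor(2^{D+1}D\tau)^{-1}\rfloor$. Divide $U$ into $J^D$ equal closed cubes, called *atoms*, indexed by $\{0,\dots,J-1\}^D$. Two atoms belong to the same *sheet* if their indices have the same sum and are coordinatewise congruent modulo $2$. There are at most $2^DDJ\le1/(2\tau)$ sheets, each of volume at most $1/J\lesssim\tau$. Put $\pi=(1-1/\theta)/4\le\tau/4$.

- With probability $1/4$, $E_0=U$. For each sheet, with probability $\pi$, $E_0$ is that sheet.
- With probability $1/(4\theta^2)$, $E_1=U$. For each sheet, with probability $4\pi$, $E_1$ is obtained by keeping the atoms of that sheet independently with probability $1/(2\theta)$.

These alternatives are mutually exclusive and have total probability at most $3/4$. Otherwise the sets are empty.

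**Lemma 4.** *In the first construction, $\mathrm{Hel}^2(P_0,P_1)\lesssim\lambda^2\tau^2$. In the second,*
$$\mathrm{Hel}^2(P_0,P_1)\lesssim\lambda^3\tau^2+\lambda^2\tau^{D+2}.$$

*Proof.* Let $p_{i,k}(y_1,\dots,y_k)=\mathbb E\big[e^{-\lambda\int\psi_i}\prod_{l\le k}\psi_i(y_l)\big]$. Decomposing according to the number of points gives
$$\mathrm{Hel}^2(P_0,P_1)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{U^k}\big(\sqrt{p_{0,k}}-\sqrt{p_{1,k}}\big)^2.\tag{8}$$

In the first construction, $p_{1,0}=1-(1-e^{-\lambda\theta})/(4\theta)$ and $p_{1,k}=\theta^{k-1}e^{-\lambda\theta}/4$ for $k\ge1$. The $p_{0,k}$ are their values at $\theta=1$. On $[1,2]$, the derivative of $\sqrt{p_{1,k}}$ in $\theta$ is $O(\lambda)$ for $k\le1$ and $O(k2^{k/2})$ for $k\ge2$. The first bound follows from (8).

We turn to the second construction. For almost every $y$,
$$\mathbb E\psi_1(y)=\frac1{4\theta}+2\pi=\frac14+\pi=\mathbb E\psi_0(y).\tag{9}$$
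For $y,y'$ interior to different atoms, and for both values of $i$,
$$\mathbb E\psi_i(y)\psi_i(y')=\tfrac14+\pi\,\mathbb I\{y,y'\text{ lie in the same sheet}\}.\tag{10}$$
Within one atom, the second moments are $1/4+\pi$ and $1/4+2\pi\theta$. They therefore differ by $O(\tau)$, on a subset of $U^2$ of measure $J^{-D}\lesssim\tau^D$.

*Terms $k\le2$.* Here $p_{0,k}\ge e^{-1}/4$, so it suffices to bound $\lambda^k\int(p_{0,k}-p_{1,k})^2$. For $k=1,2$, write
$$p_{i,k}=\mathbb E\prod_l\psi_i(y_l)+\mathbb E\Big[(e^{-\lambda\int\psi_i}-1)\prod_l\psi_i(y_l)\Big].$$
For $i=1$, the first alternative of the construction contributes $\theta^{k-2}(e^{-\lambda\theta}-1)/4$ to the last term. This is within $O(\lambda\tau)$ of the corresponding contribution for $i=0$. Under the other alternatives $\int\psi_i\lesssim\tau$, so they contribute $O(\lambda\tau)$. By (9) and (10), the terms $k=1,2$ of (8) are thus
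$$O(\lambda^3\tau^2)\qquad\text{and}\qquad O(\lambda^2\tau^{D+2}+\lambda^4\tau^2).$$
For $k=0$, (9) allows us to replace $e^{-\lambda\int\psi_i}$ by $e^{-\lambda\int\psi_i}-1+\lambda\int\psi_i$ in the difference. The same decomposition gives $|p_{0,0}-p_{1,0}|\lesssim\lambda^2\tau$.

*Terms $k\ge3$.* Write $p_{i,k}=F_{i,k}+G_{i,k}$, where $F_{0,k}=e^{-\lambda}/4$ and $F_{1,k}=\theta^{k-2}e^{-\lambda\theta}/4$ come from the first alternative. Then
$$\big(\sqrt{p_{0,k}}-\sqrt{p_{1,k}}\big)^2\le\big(\sqrt{F_{0,k}}-\sqrt{F_{1,k}}\big)^2+G_{0,k}+G_{1,k}.$$
The square on the right is $O(k^22^k\tau^2)$, and $\int G_{i,k}\le(C\tau)^k$. These terms contribute $O(\lambda^3\tau^2)$ in total. $\square$

### 3.5 Proofs of the lower bounds

Take $x=0$ and write $y=(u,z)\in\mathbb R^{D-1}\times\mathbb R$. For $g\ge0$, let $\Sigma(g)$ be the closure of $\{|z|<g(u)\}$. Fix a smooth function $\varphi:\mathbb R^{D-1}\to[0,1]$, equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. Let $f_*=(f_{\min}+f_{\max})/2$, and let $\gamma,\eta>0$ be small constants.

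Each density below has a bounded *local part*, of mass $\mu\le C\gamma+o(1)$. We complete it by the constant value $f_*(1-\mu)$ on a fixed ball of volume $1/f_*$, called the *reservoir*. For small $\gamma$, this value lies in $[f_{\min},f_{\max}]$. The reservoir is placed far enough away to affect neither the geometric assumptions nor the Hölder condition.

**The known-support bound.** Take the local support $\Sigma(g)$, where $g(u)=\gamma\|u\|^{1+\nu}\varphi(u/(2r_0))$ if $\nu>0$, and $g(u)=\gamma\varphi(u/(2r_0))$ if $\nu=0$. Its volume in $B(0,s)$ is of order $s^{D+\nu}$ for $s\le r_0$. By Proposition 3, it satisfies Definition 1, and also Definition 2 if $\nu=0$ or $\nu\ge1$.

Let $r=n^{-1/a}$. Compare the local densities $f_*$ and $f_*(1+\eta r^\beta(1-\|y\|/r)_+)$. Both belong to the model when $\eta$ and $\delta$ are small. The two samples have $\mathrm{Hel}^2\lesssim n\eta^2r^a=\eta^2$. Le Cam's two-point inequality gives a risk $\gtrsim n^{-2\beta/a}$, even with the support known. This proves the stated lower bounds when $b\le a$.

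**The case $b>a$.** In $\mathcal M_G$, let $\kappa$ be as in (7). In $\mathcal M_B$, let $\kappa=(a+b)/2$. In both cases $a<\kappa<b$. Set
$$r=n^{-1/\kappa},\qquad w=r^{1+\nu},\qquad\tau=\eta r^\beta,\qquad s_0=n^{-1/(D+\nu)}.$$
Let $\ell=w$ in $\mathcal M_G$ and $\ell=\sqrt w$ in $\mathcal M_B$. Then $nw\ell^{D-1}=nr^b\to0$. Since $\nu>0$ in $\mathcal M_G$ and $\nu>1$ in $\mathcal M_B$, this implies $\ell=o(s_0)$. Also $s_0=o(r)$.

*Step 1: the two priors.* The deterministic part of the local support is $\Sigma(g)$, where
$$g(u)=\gamma s_0^{1+\nu}\varphi(u/s_0)+\gamma(\|u\|-2r)_+^{1+\nu}\varphi(u/(2r_0)).$$
The two terms define the *core* and the *outer part*. Let $u_j$ range over the points of $4D\ell\,\mathbb Z^{D-1}$ with $2s_0\le\|u_j\|\le r$. There are $O((r/\ell)^{D-1})$ of them. Attach to each a *cell*
$$U_j=(u_j,0)+wT([0,1]^D)\ \text{ in }\mathcal M_G,\qquad U_j=\Sigma\big(\gamma w\varphi((\cdot-u_j)/\ell)\big)\ \text{ in }\mathcal M_B,$$
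where $T$ is the linear map of Proposition 3. Each cell has volume of order $w\ell^{D-1}=r^b$.

Let $\theta_j=1+\tau(1-\|u_j\|/r)$. Under prior $i\in\{0,1\}$, include in the support the image in $U_j$ of the random set $E_i$ with parameter $\theta_j$, independently over $j$. We use the second construction in $\mathcal M_G$ and the first in $\mathcal M_B$.

Under prior $0$, the local density is $f_*$. Under prior $1$, it is $f_*(1+\tau)$ on the core, $f_*\theta_j$ on the retained part of $U_j$, and $f_*$ on the outer part. The two values of $f(0)$ differ by $f_*\tau$.

*Step 2: shape and smoothness.* In $\mathcal M_B$, the local support is $\Sigma(\tilde g)$, where $\tilde g$ is a sum of disjointly supported functions whose second derivatives are $O(\gamma)$. Proposition 3 gives Definition 2.

In $\mathcal M_G$, the set $\Sigma(g)$ and the retained part of each cell are order-convex, by Proposition 3. We check that points in different ones of these sets are incomparable, for $n$ large.

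- Cells have heights in $[0,Mw]$ and are at horizontal distance greater than $w$ from each other.
- A cell is at horizontal distance at least $s_0/2$ from the core, while their heights differ by $o(s_0)$.
- A point $(u,z)$ of the outer part has $|z|\le M(\|u\|-2r)/2$. Its horizontal distance to the cells is at least $\|u\|-3r/2$, and $w=o(r)$.

Proposition 3 therefore gives Definition 1.

The local density is constant on each piece, and the cells and the core are separated by distances at least proportional to their diameters. Hence, on the local part,
$$|f(y)-f(y')|\lesssim\tau\min(1,\|y-y'\|/r)\le\eta\|y-y'\|^\beta .$$
The conditions on $f$ thus hold for small $\eta$.

*Step 3: volume.* The bound $|S\cap B(0,s)|\gtrsim s^{D+\nu}$ is provided by the core for $s\le8s_0$, and by the outer part for $8r\le s\le r_0$.

For $8s_0\le s\le8r$, the ball $B(0,s)$ contains $\gtrsim(s/\ell)^{D-1}$ cells. Under either prior, these are entirely retained independently, each with probability at least $1/16$. By Chebyshev's inequality, at least a fraction $1/32$ of them are entirely retained, except with probability $O((\ell/s)^{D-1})$. Their volume is then $\gtrsim s^{D-1}w\gtrsim s^{D+\nu}$.

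Apply this to the radii $2^k\cdot8s_0\le8r$ and use monotonicity between them. For $\delta\le\delta_0$, each prior gives the model probability $1-O((\ell/s_0)^{D-1})=1-o(1)$.

*Step 4: distance between the mixtures.* Suppose that we observe a Poisson process of intensity $2nf$.

We first remove the reservoir. The mass of each cell has the same mean under both priors, and the masses of the core differ by $O(\tau/n)$. If $\bar\mu$ is the mean of $\mu$ under prior $0$, then under either prior
$$n\,\mathbb E(\mu-\bar\mu)^2\lesssim n(r/\ell)^{D-1}r^{2b}+\tau^2/n=r^{D+\nu}\,nr^b+\tau^2/n\longrightarrow0 .$$
Poisson laws of means $t,t'$ satisfy $\mathrm{Hel}\le|\sqrt t-\sqrt{t'}|$. Replacing $\mu$ by $\bar\mu$ in the reservoir therefore changes each mixture by $o(1)$ in total variation.

After this replacement, the cells, the core, the outer part and the reservoir are independent. The last two have the same law under both priors. The core has volume $O(1/n)$ and contributes $O(\tau^2)$ to $\mathrm{Hel}^2$. Lemma 4 applies to each cell, after an affine change of variables, with $\lambda=2nf_*|U_j|\asymp nr^b$.

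Since $(r/\ell)^{D-1}\lambda\asymp nr^{D+\nu}$, the cells contribute at most
$$C\eta^2\big(n^3r^{a+2b}+n^2r^{a+b+\beta D}\big)\ \text{ in }\mathcal M_G,\qquad C\eta^2n^2r^{a+b}\ \text{ in }\mathcal M_B.$$
By the choice of $\kappa$, both quantities are at most $2C\eta^2$. For $\eta$ small and $n$ large, the total variation distance between the original mixtures is thus at most $1/2$.

*Step 5: conclusion.* Suppose that an estimator has risk at most $(f_*\tau)^2/40$ throughout the model. With probability $1-o(1)$ the Poisson process has at least $n$ points. Apply the estimator to $n$ of them chosen at random, and select the nearer of the two values of $f(0)$. By Markov's inequality and Step 3, the two error probabilities of this test sum to at most $1/5+o(1)$. By Step 4, they sum to at least $1/2$.

This contradiction shows that the minimax risk is $\gtrsim\tau^2\asymp n^{-2\beta/\kappa}$, which completes the proofs of Theorems 2 and 3. $\square$

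## A Technical results on the geometric assumptions

**Proposition 1.** *Under Definition 1 or Definition 2, inequality (5) holds for $\ell\le r\le r_0/4$.*

*Proof.* The set $\partial W$ lies in the union of $\partial B(x,r)$ and $\partial S\cap B(x,r)$. The sphere meets $O((r/\ell)^{D-1})$ cubes, and so does the part of a Lipschitz graph inside $B(x,r)$. This settles the case of Definition 1.

Under Definition 2, partition the unit sphere into boundedly many sets of diameter at most $1/4$. Group the points of $\partial S\cap B(x,r)$ according to the set containing their vector $\xi$. If $y,y'$ are in one group and $e$ is in the corresponding set, (2) gives
$$|\langle y'-y,e\rangle|\le\frac{\|y'-y\|}4+\frac{\|y'-y\|^2}{2r_0}\le\frac{\|y'-y\|}2 .$$
Each group therefore lies on a $1$-Lipschitz graph over $e^\perp$. $\square$

**Proposition 2.** *Under Definition 2, let $P\subset\mathring S\cap B(x,r_0)$ have diameter at most $d>0$, and let $h=d^2/r_0$. Then $(\operatorname{conv}P)_{-h}\subset S$.*

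*Proof.* Suppose that $B(y',h)\subset\operatorname{conv}P$ and $y'\notin S$. Take $p\in P$, and let $y$ be the first point of $\partial S$ on the segment from $p$ to $y'$. Let $\xi$ be its vector in (2).

Applying (2) to points of $[p,y)$ tending to $y$ gives $\langle p-y,\xi\rangle\le0$, and hence $\langle y'-y,\xi\rangle\ge0$. Since $y\in\operatorname{conv}P$, inequality (2) also gives $\langle\cdot-y,\xi\rangle\le d^2/(2r_0)=h/2$ on $P$, and so on $\operatorname{conv}P$. This fails at $y'+h\xi$, a contradiction. $\square$

Write $(u,z)\preceq(u',z')$ if $z'-z\ge M\|u'-u\|$. A set $A$ is *order-convex* if $p\preceq y\preceq p'$ with $p,p'\in A$ implies $y\in A$.

**Proposition 3.**

1. *A nonempty compact order-convex set satisfies Definition 1. A union of order-convex sets is order-convex if points of different sets are never comparable.*
2. *Let $g\ge0$ have compact support. If $g$ is $M/2$-Lipschitz, then $\Sigma(g)$ is order-convex. If $\nabla g$ is $1/r_0$-Lipschitz, then $\Sigma(g)$ satisfies Definition 2.*
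3. *Let $\Pi$ be the orthogonal projection onto $\{\sum_iy_i=0\}\simeq\mathbb R^{D-1}$, and let $Ty=(\Pi y,\frac MD\sum_iy_i)$. The images under $T$ of $[0,1]^D$, and of any union of atoms from one sheet, are order-convex.*

*Proof.* 1. For such a set $A$, put
$$g_-(u)=\min_{(u',z')\in A}(z'+M\|u-u'\|),\qquad g_+(u)=\max_{(u',z')\in A}(z'-M\|u-u'\|).$$
These functions are $M$-Lipschitz. The condition $g_-(u)\le z\le g_+(u)$ means that $p\preceq(u,z)\preceq p'$ for some $p,p'\in A$, which is equivalent to $(u,z)\in A$. The claim on unions follows from the transitivity of $\preceq$.

2. Let $p\preceq y=(u,z)\preceq p'$ with $p,p'\in\Sigma(g)$ and $y\ne p,p'$. Since $g$ is $M/2$-Lipschitz, $-g(u)<z<g(u)$, so $y\in\Sigma(g)$.

For the second claim, every boundary point has $|z|=g(u)$. At $(u,g(u))$, the inequality
$$g(u')\le g(u)+\langle\nabla g(u),u'-u\rangle+\|u'-u\|^2/(2r_0)$$
gives (2), with $\xi$ the unit vector in the direction $(-\nabla g(u),1)$. The lower boundary is symmetric.

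3. If $0\preceq Ty$, then $\frac1D\sum_iy_i\ge\|\Pi y\|$, so every coordinate of $y$ is nonnegative. The image of a product of intervals is therefore order-convex. The indices of two distinct atoms of a sheet differ by at least $2$ in one coordinate and by at most $-2$ in another. The images of their points are thus incomparable, and point 1 applies. $\square$
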